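# Parametric versus nonparametric rates for Gaussian mixtures with means in a semi-algebraic set

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the estimation of a Gaussian location mixture density on $\mathbb R^d$, with $d$ fixed and identity covariance, when the mixing distribution is an arbitrary probability measure on a compact semi-algebraic set $\Theta$ having at least two points. For every such set and every $1\le p\le 2$, we find the minimax squared $\mathbb L^p$-risk up to constant factors. Its order is $n^{-1}(\log n/\log\log n)^{\beta/2}(\log\log n)^j$. The exponent $\beta$ is rational, need not be an integer, and is not determined by the dimension of $\Theta$. It measures the part of the complex Zariski closure of $\Theta$ that stays close to $i\mathbb R^d$. The parametric rate is attainable if and only if this closure satisfies Hörmander's hypoellipticity condition. This holds for a sphere or an arc of a parabola, and fails for a segment or an arc of a hyperbola. One weighted least squares estimator, which does not depend on $\Theta$, attains all these rates.

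## 1 Introduction

Let $X_1,\dots,X_n$ be independent with common density $f$ in the class
$$\mathcal F(\Theta)=\Big\{\phi\star\Pi=\int\phi(\cdot-\mu)\,d\Pi(\mu),\ \Pi\in\mathcal P(\Theta)\Big\}.$$
Here $\phi$ is the standard normal density on $\mathbb R^d$, $\Theta\subset\mathbb R^d$ is compact, and $\mathcal P(\Theta)$ is the set of probability measures on $\Theta$. We study
$$\mathcal R_{n,p}(\Theta)=\inf_{\hat f}\sup_{f\in\mathcal F(\Theta)}\mathbb E\|\hat f-f\|_p^2,\qquad 1\le p\le2 .$$
The two endpoints correspond to total variation and to the mean integrated squared error.

Belomestny et al. (2019) showed that, under a moment condition, the projection estimator on $m$ Hermite functions has a variance of order $\sqrt m/n$ instead of $m/n$. For Gaussian mean mixtures on $\mathbb R$ with sub-Gaussian mixing distribution, they deduced the rate $\sqrt{\log n}/n$, although about $\log n$ coefficients are estimated. The $\mathbb L^2$-risk of a mixture model therefore does not count its parameters. We ask what it does count, that is, what replaces $\sqrt m$ when the means lie on a curve, a surface, or any set defined by polynomial constraints.

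Let us recall what is known. For unrestricted means, the minimax $\mathbb L^2$-rate is $(\log n)^{d/2}/n$ (Kim 2014; Kim and Guntuboyina 2022). For bounded means and a bounded number of components, the rate is parametric (Doss et al. 2023). For compactly supported mixing distributions, Jia et al. (2023) characterize the Hellinger risk by local entropy, and Chen and Wu (2026) find its order on an interval. Jung and Gao (2026) place the total variation rate between the Hellinger rate and a power $1+o(1)$ of it. These bounds do not decide whether an infinite-dimensional class $\mathcal F(\Theta)$ can be estimated at the parametric rate.

Let $Y\subset\mathbb C^d$ be the set of common complex zeros of the polynomials that vanish on $\Theta$. Our main result is that, for every compact semi-algebraic $\Theta$ with at least two points and every $p\in[1,2]$,
$$\mathcal R_{n,p}(\Theta)\asymp\frac1n\int_{|\xi|^2\le \log n/\log\log n}e^{-\operatorname{dist}(i\xi,\,Y)}\,d\xi .\tag{1}$$
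In particular, the risk is of order $1/n$ exactly when $\operatorname{dist}(i\xi,Y)\to\infty$ as $|\xi|\to\infty$. This is the condition by which Hörmander (1955) characterized the differential equations with constant coefficients all of whose solutions are smooth. For instance, an arbitrary mixture on a sphere of $\mathbb R^d$ can be learned in total variation at the rate $n^{-1/2}$, whereas a mixture on a segment cannot. To our knowledge, neither formula (1) nor this dichotomy has been obtained before.

No knowledge of $\Theta$ is required to reach (1). A weighted least squares estimator over all mixtures on a large ball achieves it, with no penalty and no logarithmic loss. The adaptation comes from the positivity of the mixing distribution.

Section 2 defines the estimator and gives a non-asymptotic risk bound. Section 3 contains the minimax rates, examples, and comparisons with other losses and estimators. Section 4 concludes, and Section 5 contains the proofs.

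## 2 Least squares estimation of Gaussian mixtures

### 2.1 The variance term

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$, and $B_R$ for the closed centered ball of radius $R$ in $\mathbb R^d$. The symbol $\|\cdot\|$ denotes the $\mathbb L^2$-norm of a function or the total variation norm of a measure. The tensor Hermite functions $(h_\alpha,\alpha\in\mathbb N^d)$ form an orthonormal basis of $\mathbb L^2(\mathbb R^d)$. With $|\alpha|=\alpha_1+\dots+\alpha_d$, the Sobolev-Hermite norms are
$$\|g\|_{s,\mathrm{sobherm}}^2=\sum_\alpha(1+|\alpha|)^s\langle g,h_\alpha\rangle^2 .$$

A set is semi-algebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. The set $Y=Y(\Theta)$ of the introduction is the complex Zariski closure of $\Theta$. Its degree is the sum of the degrees of its irreducible components. We define
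$$\Delta(\xi)=\operatorname{dist}(i\xi,Y)\quad(\xi\in\mathbb R^d),\qquad V_m(\Theta)=\int_{|\xi|^2\le m}e^{-\Delta(\xi)}d\xi,\qquad m_n=\frac{\log n}{\log\log n},$$
and we assume $n\ge16$ throughout. If $\Theta$ is an interval of $\mathbb R$, then $Y=\mathbb C$ and $V_m(\Theta)=2\sqrt m$, which is the order found by Belomestny et al. (2019).

We call $\Theta$ *hypoelliptic* if $\Delta(\xi)\to\infty$ as $|\xi|\to\infty$. To explain the name, note that $f/\phi$ is a superposition of the functions $e^{\mu\cdot x}$, $\mu\in\Theta$. Hence $P(\partial)(f/\phi)=0$ for every polynomial $P$ vanishing on $\Theta$. When $Y=\{P=0\}$, our condition is Hörmander's criterion for the hypoellipticity of $P(\partial)$.

### 2.2 Estimator and risk bound

Let $\|g\|_w^2=\int g^2(x)e^{2|x|}dx$. By Hölder's inequality, $\|g\|_p\le C_d\|g\|_w$ for $1\le p\le2$. Consider the contrast
$$\gamma_n(t)=\|t\|_w^2-\frac2n\sum_{i=1}^nt(X_i)e^{2|X_i|}.$$
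For $L>0$, let $\hat f_{n,L}\in\mathcal F(B_L)$ be any measurable choice such that
$$\gamma_n(\hat f_{n,L})\le\inf_{t\in\mathcal F(B_L)}\gamma_n(t)+\frac1n .\tag{2}$$
We write $\hat f_n$ when $L=(\log n)^{1/4}$. Without the weight, least squares projection on a class of Gaussian mixtures was studied by Wager (2014). The weight allows us to reach $p=1$.

**Theorem 1** *Let $R\ge1$ and let $\kappa\ge1$ be an integer. There is a constant $C=C(d,R,\kappa)$ such that, if $f=\phi\star\Pi$ with $\Pi\in\mathcal P(B_R)$ and $R\le L\le\max(R,(\log n)^{1/4})$, then*
$$\mathbb E\|\hat f_{n,L}-f\|_w^2\le C\inf_\Theta\left\{\Big(\int\operatorname{dist}(\mu,\Theta)^2d\Pi(\mu)\Big)^2+\frac{V_{Cm_n}(\Theta)}n\right\}.$$
*The infimum is over all nonempty compact sets $\Theta\subset B_R$ such that $Y(\Theta)$ has degree at most $\kappa$.*

The estimator thus makes a bias–variance compromise over all algebraic models of a given degree, although none of them appears in its definition. For example, every sphere contained in $B_R$ satisfies $\Delta(\xi)\ge(|\xi|-R)/2$ (see Sect. 5.6). The risk is therefore $O(1/n)$ as soon as the means lie within root mean square distance $n^{-1/4}$ of some unknown sphere in $B_R$.

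### 2.3 Localization in phase space

For $z=a+i\xi\in\mathbb C^d$, with $a,\xi\in\mathbb R^d$, set
$$\psi_z(x)=\pi^{-d/4}e^{-|x-a|^2/2+i\xi\cdot x},\qquad Gg(z)=\int g\,\overline{\psi_z},\qquad dz=\frac{da\,d\xi}{(2\pi)^d}.$$
The Gabor transform $G$ is an isometry from $\mathbb L^2(\mathbb R^d)$ into $\mathbb L^2(\mathbb C^d,dz)$. The quantity $|Gg(z)|^2$ is the energy of $g$ at position $a$ and frequency $\xi$. Theorem 1 rests on the following deterministic inequality.

**Proposition 1** *Let $\Theta\subset B_R$ be nonempty and compact, with $Y(\Theta)$ of degree at most $\kappa$. Let $\Pi\in\mathcal P(B_R)$ and let $\Pi'$ be any compactly supported probability measure on $\mathbb R^d$. Set*
$$g=\phi\star(\Pi'-\Pi),\qquad \eta=\int\operatorname{dist}(\mu,\Theta)^2d\Pi(\mu),\qquad \omega(z)=\min\{\operatorname{dist}(z,Y),|\xi|\}.$$
*Then, for a constant $C=C(d,R,\kappa)$,*
$$\int e^{2\omega(z)+2|a|}\,|Gg(z)|^2dz\le C\big(\|g\|_w^2+\eta^2\big).$$

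When $\Pi$ is carried by $\Theta$, the error $g$ is thus concentrated near $Y\cup\mathbb R^d$, relative to its own norm. The competitor $\Pi'$ need not be carried by $\Theta$. The sampling noise, on the other hand, is concentrated at bounded positions $a$, that is, near $i\mathbb R^d$. The integral $V_m(\Theta)$ measures the overlap of the two regions.

## 3 Rates of convergence and discussion

In this section, constants may depend on $\Theta$, and statements about rates hold for $n$ large enough.

### 3.1 Order of the variance term

Let $\Omega_r=\{\xi:\Delta(\xi)\le r\}$ and let $v(r,T)$ be the Lebesgue measure of $\Omega_r\cap B_T$.

**Proposition 2** *Let $\Theta$ be nonempty, compact and semi-algebraic. There are a rational number $\beta\ge0$ and an integer $j\ge0$ such that, for every sufficiently large fixed $r$,*
$$V_{T^2}(\Theta)\asymp v(r,T)\asymp T^\beta(\log T)^j\qquad(T\to\infty).$$
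*If $\Theta$ is hypoelliptic, then $\beta=j=0$. Otherwise $1\le\beta\le\dim\Theta$, and $j=0$ if $\beta=\dim\Theta$.*

### 3.2 Minimax rates

**Theorem 2** *Let $\Theta\subset\mathbb R^d$ be a compact semi-algebraic set with at least two points, and let $1\le p\le2$. Then*
$$\mathcal R_{n,p}(\Theta)\asymp\sup_{f\in\mathcal F(\Theta)}\mathbb E\|\hat f_n-f\|_p^2\asymp\frac{V_{m_n}(\Theta)}n\asymp\frac1n\Big(\frac{\log n}{\log\log n}\Big)^{\beta/2}(\log\log n)^j .$$

The lower bound applies to estimators that know $\Theta$, while $\hat f_n$ depends on neither $\Theta$ nor $p$.

**Theorem 3** *Under the assumptions of Theorem 2, the following statements are equivalent:*

1. *$\liminf_n n\,\mathcal R_{n,p}(\Theta)<\infty$;*
2. *$\Theta$ is hypoelliptic;*
3. *for every $s>0$, $\ \sup_{f\in\mathcal F(\Theta)}\mathbb E\|\hat f_n-f\|^2_{s,\mathrm{sobherm}}=O(1/n)$.*

*If they fail, then $\mathcal R_{n,p}(\Theta)\gtrsim\sqrt{m_n}/n$.*

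Thus no rate lies strictly between $1/n$ and $\sqrt{m_n}/n$. In the hypoelliptic case, statement 3 and the Sobolev embedding show that every derivative of $f$ is estimated in supremum norm at the rate $n^{-1/2}$.

### 3.3 Rates of convergence in some special cases

**Table 1** The exponent $\beta$ of some compact semi-algebraic sets. In each case $j=0$.

| $\Theta$ | $\dim\Theta$ | $\beta$ |
|---|---|---|
| Subset of an ellipsoid (the surface) in $\mathbb R^d$ | $\le d-1$ | $0$ |
| Arc of $\mu_2=\mu_1^s$, $s\ge2$ even | $1$ | $0$ |
| Arc of $\mu_2=\mu_1^s$, $s$ odd | $1$ | $1$ |
| Arc of $\mu_1\mu_2=1$ | $1$ | $1$ |
| Torus of revolution in $\mathbb R^3$ | $2$ | $0$ |
| Cylinder $\mathbb S^1\times[0,1]$ | $2$ | $1$ |
| $(\mu_1^2+\mu_2^2)^{2s}=1+\mu_3^{4t}$, $\mu_3\in[-1,1]$, integers $0<t<s$ | $2$ | $1+t/s$ |
| Boundary of a cube in $\mathbb R^d$ | $d-1$ | $d-1$ |
| Set with nonempty interior in $\mathbb R^d$ | $d$ | $d$ |

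**Proposition 3** *The exponents are as given in Table 1. As $\Theta$ ranges over the compact semi-algebraic subsets of $\mathbb R^d$, the values taken by $\beta$ are exactly $0$, $d$ and the rational numbers in $[1,d-1]$.*

The first line covers signals of constant norm, and in particular the orbits of compact groups of rotations.

### 3.4 Comparison with other losses, models and estimators

The next result shows that hypoelliptic models of positive dimension remain nonparametric for the Hellinger distance $H$. It also shows that algebraic structure cannot be replaced by finite smoothness.

**Proposition 4** (i) *If $\Theta$ is compact and semi-algebraic of dimension $k\ge1$, then*
$$\inf_{\hat f}\sup_{f\in\mathcal F(\Theta)}\mathbb EH^2(\hat f,f)\gtrsim m_n^k/n .$$
(ii) *For all $d\ge2$ and $\ell\ge1$, there is a $C^\ell$ map $[0,1]\to\mathbb R^{d-1}$ whose graph $\Theta$ satisfies $\mathcal R_{n,p}(\Theta)\asymp m_n^{d/2}/n$ for $1\le p\le2$.*

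For an interval, (i) is known; see Chen and Wu (2026) and the references there.

The usual linear estimators do not reach the parametric rate. Take $f=\phi(\cdot-\mu)$ with $\mu\neq0$, and put $u(\xi)=e^{-|\xi|^2}$. By the formula of Watson and Leadbetter (1963), the $\mathbb L^2$-risk of any estimator with a deterministic kernel, including the sine cardinal one, is at least
$$\frac1{(2\pi)^d}\int\frac{u(1-u)}{1+(n-1)u}\,d\xi\gtrsim\frac{(\log n)^{d/2}}n .$$
For the Hermite projection estimator, the bias is positive at each fixed degree, while $\sum_\alpha\operatorname{Var}h_\alpha(X_1)=\infty$ because multiplication by $f$ is not a trace class operator. So $n$ times its risk tends to infinity for every deterministic choice of degree.

Concerning complexity, $\gamma_n(\phi\star\Pi)$ is a convex quadratic function of $\Pi$. Moving all the mass of $\Pi$ by at most $\varepsilon$ changes it by $O(e^{CL}\varepsilon)$. For large $n$, a grid of mesh $n^{-2}$ therefore suffices in (2), and $\hat f_n$ solves a convex quadratic program of size polynomial in $n$ for fixed $d$.

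## 4 Concluding remarks

The square root law for Hermite estimators is the one-dimensional case of a volume computation in phase space. For Gaussian location mixtures with means in a compact semi-algebraic set, this volume gives the exact order of the minimax $\mathbb L^p$-risk for $1\le p\le2$, and least squares attains it automatically.

We have not determined the leading constants or their dependence on $d$. We also do not know whether the nonparametric maximum likelihood estimator attains the rates of Theorem 2, nor what replaces hypoellipticity when the covariance matrices are mixed as well.

## 5 Proofs

The letters $c,C$ denote positive constants that may change from line to line. For basic facts on semi-algebraic sets we refer to Bochnak et al. (1998).

We use the following standard properties of $G$ (Folland 1989, Chap. 1). For a Schwartz function $g$,
$$g=\int Gg(z)\psi_z\,dz,\qquad |G\psi_{z'}(z)|=e^{-|z-z'|^2/4},\qquad Gh_\alpha(z)=e^{-ia\cdot\xi/2}\,\frac{\bar z^\alpha e^{-|z|^2/4}}{\sqrt{2^{|\alpha|}\alpha!}} .\tag{3}$$
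In particular, the functions $Gh_\alpha$ are orthogonal for every radial weight. Plancherel's formula in $\xi$ gives
$$\int e^{2|a|}|Gg(z)|^2dz=\pi^{-d/2}\iint e^{2|a|-|x-a|^2}g^2(x)\,da\,dx\le C\|g\|_w^2 .\tag{4}$$

The commuting operators $A_l=x_l+\partial_l$ satisfy $A_l\psi_z=z_l\psi_z$. By (3), every polynomial $q$ therefore satisfies
$$|G(q(A)g)(z)|\le\int|q(z')|\,e^{-|z-z'|^2/4}\,|Gg(z')|\,dz' .\tag{5}$$
For real $\mu$, we have $\phi(\cdot-\mu)=c_d\psi_\mu$ with $c_d=(4\pi)^{-d/4}$. Hence, for a compactly supported measure $\nu$,
$$q(A)(\phi\star\nu)=\phi\star(q\nu),\qquad\langle\phi\star\nu,h_\alpha\rangle=\frac{c_d}{\sqrt{2^{|\alpha|}\alpha!}}\int\mu^\alpha e^{-|\mu|^2/4}d\nu(\mu).\tag{6}$$
The second identity is the tensor form of formula (36) in Belomestny et al. (2019).

### 5.1 Proof of Proposition 1

We first separate a point from $Y$ by a slowly varying polynomial. Ji et al. (1992) use linear projections for a similar purpose.

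**Lemma 1** *Let $Y\subset\mathbb C^d$ be a nonempty algebraic set of degree at most $\kappa$, and suppose $\rho=\operatorname{dist}(z,Y)>0$. There is a polynomial $q$ of degree at most $\kappa$, vanishing on $Y$, such that*
$$|q(z+u)-1|\le(1+C|u|/\rho)^\kappa-1\quad\text{for all }u\in\mathbb C^d,\qquad C=C(d,\kappa).$$

*Proof of Lemma 1.* We may take $z=0$ and $\rho=1$. We use two classical facts (see Heintz 1983): linear projections do not increase the degree, and a proper subvariety of degree $\kappa'$ lies in a hypersurface of degree at most $\kappa'$.

Let $Z$ be irreducible, of degree $\kappa'\le\kappa$, and disjoint from the open unit ball. We show by induction on $d$ that some polynomial of degree at most $\kappa'$ vanishes on $Z$ and has no zero in a centered ball of radius $c(d,\kappa)$. If $Z$ is a hypersurface, as it must be when $d=1$, we take its equation.

Otherwise $\dim Z\le d-2$. The central projection of $Z$ from $0$ then lies in a proper subvariety of $\mathbb P^{d-1}$ of degree at most $\kappa'$. So a nonzero homogeneous polynomial $Q$ of degree $l\le\kappa'$ vanishes on $Z$. Normalize it so that the maximum of $|Q|$ on the unit sphere is $1$, attained at a point $e$. Then $Q$ is $C(d,\kappa)$-Lipschitz on the unit ball.

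Let $\mathrm{pr}$ be the orthogonal projection on $e^\perp$. For $\zeta\in Z$ and $u=\zeta/|\zeta|$,
$$(1-|\mathrm{pr}\,u|^2)^{l/2}=|Q(u-\mathrm{pr}\,u)-Q(u)|\le C|\mathrm{pr}\,u| .$$
Thus $|\mathrm{pr}\,\zeta|\ge c|\zeta|\ge c$. The closure of $\mathrm{pr}\,Z$ is an irreducible variety of $e^\perp\simeq\mathbb C^{d-1}$, of degree at most $\kappa'$, that avoids the open ball of radius $c$. We apply the induction hypothesis after a dilation and compose with $\mathrm{pr}$.

Finally, let $q$ be the product of these polynomials over the components of $Y$, normalized by $q(0)=1$. For a unit vector $u$, we have $q(tu)=\prod_l(1-t/t_l)$, with at most $\kappa$ factors and $|t_l|\ge c$. The bound follows. $\square$

The rest of the argument combines two ideas. One is the usual elliptic estimate of microlocal analysis. The other is to test a positive measure against a nonnegative polynomial vanishing on the true support, a device familiar for finite mixtures (see e.g. Wu and Yang 2020).

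Set $U(z)=e^{|a|}|Gg(z)|$ and $K(z)=e^{-|z|^2/8}$. Fix $z=a+i\xi$ with $\rho=\operatorname{dist}(z,Y)\ge1$, and take $q$ from Lemma 1. By the lemma and Cauchy's estimates,
$$|1-q^2(z')|\le\frac C\rho(1+|z'-z|)^{2\kappa},\qquad|q(z')|+|\nabla q(z')|\le C(1+|z'-z|)^\kappa .\tag{7}$$
We split $g=(1-q^2)(A)g+q^2(A)g$. By (5) and (7),
$$e^{|a|}\,|G((1-q^2)(A)g)(z)|\le\frac C\rho\,(K\star U)(z).$$

For the second part, let $S(z')=q(z')\,\overline{q(\overline{z'})}$. This polynomial equals $|q|^2$ on $\mathbb R^d$. Since $\Pi$ and $\Pi'$ are positive, (3) and (6) give
$$\begin{aligned}|G(q^2(A)g)(z)|&\le c_d\,e^{-|\xi|^2/4}\int S(\mu)e^{-|a-\mu|^2/4}\,d(\Pi'+\Pi)(\mu)\\&=e^{-|\xi|^2/4}\Big[G(S(A)g)(a)+2c_d\int S(\mu)e^{-|a-\mu|^2/4}\,d\Pi(\mu)\Big].\end{aligned}$$
We bound the first term in the bracket by (5), using $|S(z')|\le C(1+|\xi|)^{2\kappa}(1+|z'-a|)^{2\kappa}$. For the second, $q$ vanishes on $\Theta$, so (7) gives $S(\mu)\le C(1+|z|)^{2\kappa}\operatorname{dist}(\mu,\Theta)^2$ on $B_R$. Altogether,
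$$U(z)\le\frac C\rho(K\star U)(z)+Ce^{-|\xi|^2/8}(K\star U)(a)+C\eta K(z).\tag{8}$$

As $\omega$ is $1$-Lipschitz, Young's inequality gives $\|e^\omega(K\star U)\|\le C\|e^\omega U\|$. Also $\omega(z)\le|\xi|$, and by the Cauchy–Schwarz inequality,
$$\int_{\mathbb R^d}(K\star U)^2(a)\,da\le C\iint K(a-z')U^2(z')\,dz'\,da\le C\|U\|^2 .$$
Let $\rho_0\ge1$. We use (8) where $\operatorname{dist}(z,Y)\ge\rho_0$, and $\omega\le\rho_0$ elsewhere. This yields
$$\|e^\omega U\|\le\frac C{\rho_0}\|e^\omega U\|+(C+e^{\rho_0})\|U\|+C\eta ,$$
with $C$ independent of $\rho_0$. The left side is finite, because $Gg$ has Gaussian decay. We choose $\rho_0\ge2C$ and conclude with (4). $\square$

### 5.2 Proof of Theorem 1

Fix $\Theta$, let $g=\hat f_{n,L}-f$, and define $\eta,\omega$ as in Proposition 1.

*High frequencies.* We truncate the Hermite expansion at a degree of order $m_n$, as is customary for compactly supported mixtures (see e.g. Jung and Gao 2026; Han et al. 2026). For $T\ge4$, we have $e^{2(|z|-T)_+}\le1+e^{(|z|^2-T^2)/4}$. By (3) and (6),
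$$\int e^{|z|^2/4}|Gh_\alpha|^2dz=2^{|\alpha|+d},\qquad\sum_{|\alpha|=l}\langle g,h_\alpha\rangle^2\le 4c_d^2\,\frac{(L^2/2)^l}{l!}.$$
Separating the indices $|\alpha|\le T^2/4$ from the others, we get
$$\int e^{2(|z|-T)_+}|Gg|^2dz\le C\|g\|^2+C\sum_{l>T^2/4}\frac{L^{2l}}{l!}.$$
Take $T^2=4C_1m_n$ with $C_1=C_1(R)\ge4$ large. Since $L^2\le R^2\sqrt{\log n}$, we have $eL^2/l\le\frac12(\log n)^{-1/4}$ for $l>C_1m_n$. The last sum is then at most $2n^{-C_1/4}\le2/n$.

Set $M(z)=e^{\omega(z)}+e^{(|z|-T)_+}$. Together with Proposition 1, we have shown that
$$\|M\,Gg\|\le C\big(\|g\|_w+\eta+n^{-1/2}\big).\tag{9}$$

*The empirical process.* Let $\nu_n(t)=n^{-1}\sum_i\big(t(X_i)e^{2|X_i|}-\mathbb E[t(X_1)e^{2|X_1|}]\big)$. As $f\in\mathcal F(B_L)$, (2) gives
$$\|g\|_w^2\le2\nu_n(g)+1/n .$$
By (3),
$$\nu_n(g)=\int Gg(z)\,\nu_n(\psi_z)\,dz\le\|M\,Gg\|\,W,\qquad W^2=\int\frac{|\nu_n(\psi_z)|^2}{M^2(z)}\,dz .$$
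With (9), this implies $\|g\|_w^2\le C(W^2+\eta^2+1/n)$.

Since $f(x)e^{4|x|}\le Ce^{-|x|^2/3}$,
$$\mathbb E|\nu_n(\psi_z)|^2\le\frac Cn\int e^{-|x-a|^2-|x|^2/3}dx\le\frac Cn\,e^{-|a|^2/4}.$$
We have $\operatorname{dist}(z,Y)\ge\Delta(\xi)-|a|$. We also have $\Delta(\xi)\le|\xi|+R$, because $Y$ meets $B_R$. Hence $\omega(z)\ge\Delta(\xi)-|a|-R$. Using $M^2\ge e^{\omega+(|\xi|-T)_+}$ and integrating in $a$, we obtain
$$\mathbb EW^2\le\frac Cn\int e^{-\Delta(\xi)-(|\xi|-T)_+}d\xi\le\frac Cn\big(V_{4T^2}(\Theta)+1\big).$$
Finally $V_m(\Theta)\ge c(d,R)$ for $m\ge1$, which ends the proof. $\square$

### 5.3 Proof of Proposition 2

We use two results on globally subanalytic functions; see also Cluckers and Miller (2011) for both.

(a) *Volumes* (Comte et al. 2000). The volume of the fibers of a semi-algebraic family of bounded sets is a polynomial in finitely many globally subanalytic functions of the parameters and logarithms of positive such functions.

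(b) *Preparation* (Lion and Rolin 1997). If $u(r,T)$ is globally subanalytic, its domain splits into finitely many subanalytic cells such that, on each open cell,
$$u=u_0(r)\,|T-\theta(r)|^s\,F\big(u_1(r),\dots,u_l(r),\,u_-(r)|T-\theta(r)|^{-1/q},\,u_+(r)|T-\theta(r)|^{1/q}\big).$$
Here $s$ is rational, $q$ is a positive integer, and all the functions of $r$ are globally subanalytic. The argument of $F$ is bounded, and $F$ is analytic and nonvanishing near the closure of the range of this argument.

Recall that a globally subanalytic function of one variable is, at infinity, either zero or equivalent to a constant times a rational power.

*An expansion uniform in $r$.* The function $\Delta$ is semi-algebraic, so (a) applies to $v(r,T)$. We apply (b) to each function $u$ that occurs. One cell contains a region $\{r\ge r_0,\ T\ge r^b\}$, where we may take $r_0\ge3$ and $b\ge1$. On this region, boundedness forces $u_+=0$, and $u_1,\dots,u_l$ converge as $r\to\infty$. The functions $\theta,u_-,u_0$ grow at most polynomially, and so does $\log|u_0|$ when $u$ is positive.

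We expand $F$ and $\log|F|$ at the limit point, and the powers and logarithm of $1-\theta(r)/T$ at $1$. After increasing $b$ and $r_0$, all of these become power series in $(r^b/T)^{1/q}$ whose coefficients are absolutely summable, uniformly in $r\ge r_0$. Taking sums and products, and a common denominator $q$, we obtain on the region
$$v(r,T)=\sum_{l=0}^J\ \sum_{s\in q^{-1}\mathbb Z,\ s\le s_0}v_{s,l}(r)\Big(\frac T{r^b}\Big)^s(\log T)^l,\qquad\sum_{s,l}|v_{s,l}(r)|\le r^{b'} .\tag{10}$$

As $v$ does not vanish identically there, there is a lexicographically largest pair $(\beta,j)$ such that $v_{\beta,j}(r_1)\ne0$ for some $r_1\ge r_0$. Then $v(r_1,T)\sim cT^\beta(\log T)^j$. Since $v$ is nonnegative and nondecreasing in $T$, we have $c>0$ and $\beta\ge0$.

With $\tau=T/r^b\ge1$, we have $\tau^{-1/q}(\log T)^J\le Cr$. Hence (10) gives, for some $b''$,
$$v(r,T)\le Cr^{b''}T^\beta(\log T)^j .\tag{11}$$
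After increasing $b''$, this extends to all $r\ge1$ and $T\ge2$. Indeed, $v$ is nondecreasing in $r$, and $v(r,T)\le Cr^{bd}$ for $T\le r^b$. The first assertion now follows from
$$e^{-r_1}v(r_1,T)\le V_{T^2}(\Theta)\le\sum_{r=1}^\infty e^{1-r}v(r,T).$$

*The range of $\beta$.* If $\Theta$ is hypoelliptic, $\Omega_{r_1}$ is bounded and $\beta=j=0$. Otherwise some $\Omega_r$ is unbounded, and the semi-algebraic set $\{|\xi|:\xi\in\Omega_r\}$ contains a half-line. As $\Delta$ is $1$-Lipschitz, $\Omega_{r+1}\cap B_T$ contains at least $cT$ disjoint unit balls for large $T$. Thus $\beta\ge1$ by (11).

Let $Z$ be an irreducible component of $Y$, of complex dimension $k\le\dim\Theta$, and fix $r$. By Wirtinger's formula, the $2k$-dimensional volume of a part of $Z$ is the sum of the volumes of its projections on the coordinate subspaces $\mathbb C^k$, counted with multiplicity. These multiplicities are almost everywhere at most $\deg Z$. So $Z\cap\{|a|\le r+1,\ |\xi|\le T+r+1\}$ has volume $O(T^k)$.

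By Lelong's inequality, $Z$ has volume at least $c$ in each unit ball centered on $Z$ (see Chirka 1989 for both facts). Therefore $O(T^k)$ balls of radius $2$ cover $Z\cap\{|a|\le r,\ |\xi|\le T+r\}$. It follows that $v(r,T)=O(T^{\dim\Theta})$, which gives the remaining assertions. $\square$

### 5.4 Proof of Theorem 2

The upper bound follows from Theorem 1 and Proposition 2.

If $\Theta$ is hypoelliptic, the required lower bound is $c/n$. It follows from Le Cam's two-point method, applied to the mixing distributions with weights $(\frac12,\frac12)$ and $(\frac12+cn^{-1/2},\frac12-cn^{-1/2})$ on two points of $\Theta$.

In the other case, we approximate Gaussian functions with complex means in $Y$ by signed mixtures on $\Theta$. Let $\|g\|_*^2=\int|g|^2/\phi$, so that $\|g\|_1\le\|g\|_*$. For $\zeta\in\mathbb C^d$, write
$$\phi(x-\zeta)=\phi(x)e^{\zeta\cdot x-\zeta\cdot\zeta/2}=\phi(x)\sum_\alpha\frac{\zeta^\alpha}{\alpha!}He_\alpha(x),$$
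where $He_\alpha$ are the monic Hermite polynomials for the weight $\phi$. The terms are orthogonal for $\|\cdot\|_*$, and the sum of those of degree $s$ has squared norm $|\zeta|^{2s}/s!$.

**Lemma 2** *Let $\Theta$ be compact with $0\in\Theta$, and let $r,C_2>0$. Assume that, for every large $T$, there are $N=N(T)\to\infty$ points $\zeta_l=a_l+i\tau_l$ with*
$$|a_l|\le r,\qquad|\tau_l|\ge\tfrac12\log T,\qquad|\zeta_l|\le2T,\qquad|\tau_l-\tau_{l'}|\ge1\quad(l\ne l'),$$
*and complex measures $\lambda_l$ on $\Theta$ with*
$$\lambda_l(\Theta)=1,\qquad\|\lambda_l\|\le T^{C_2T^2},\qquad\|\phi\star\lambda_l-\phi(\cdot-\zeta_l)\|_*\le e^{-T}.\tag{12}$$
*Then, for some $\varepsilon>0$, $\ \mathcal R_{n,p}(\Theta)\gtrsim N(\sqrt{\varepsilon m_n})/n$.*

*Proof of Lemma 2.* Note that $N\le CT^d$. Set
$$e_l(x)=e^{-|\tau_l|^2/2}\phi(x-\zeta_l)=\phi(x-a_l)e^{i\tau_l\cdot(x-a_l)},\qquad\sigma_l=e^{-|\tau_l|^2/2}(\lambda_l-\delta_0).$$
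Each $\sigma_l$ has total mass zero, and
$$\|\phi\star\sigma_l-e_l\|_*\le e^{-T}+e^{-(\log T)^2/8}=o(N^{-1/2}).$$
For $\theta\in\mathbb C^N$, let
$$\sigma_\theta=\operatorname{Re}\sum_l\theta_l\sigma_l,\qquad g_\theta=\phi\star\sigma_\theta,\qquad u_\theta=\operatorname{Re}\sum_l\theta_le_l .$$
Then $\|g_\theta-u_\theta\|_*\le o(1)|\theta|$. Moreover,
$$|\langle e_l,e_{l'}\rangle_*|=e^{a_l\cdot a_{l'}}e^{-|\tau_l-\tau_{l'}|^2/2}.$$
The row sums of this matrix are bounded, since the $\tau_l$ are separated. By Schur's test $\|u_\theta\|_*\le C|\theta|$, and therefore
$$\|g_\theta\|_*\le C|\theta| .\tag{13}$$

Let the real and imaginary parts of the $\theta_l$ be independent standard normal variables. For $x\in B_1$, $u_\theta(x)$ is centered normal with variance $\sum_l\phi^2(x-a_l)\ge cN$. Hence $\mathbb E\|g_\theta\|_{\mathbb L^1(B_1)}\ge c\sqrt N$ for large $T$. By (13), this norm is a $C$-Lipschitz function of $\theta$. Gaussian concentration gives
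$$\mathbb P\big(\|g_\theta\|_{\mathbb L^1(B_1)}<c_1\sqrt N\big)\le e^{-c_2N},\qquad\mathbb P\big(|\theta|>2\sqrt N\big)\le e^{-c_2N}.$$
The difference of two independent copies of $\theta$ is distributed as $\sqrt2\,\theta$. By a union bound, there is a set $\mathcal T\subset\mathbb C^N$ of $\lfloor e^{c_2N/3}\rfloor$ points such that
$$|\theta|\le2\sqrt N,\qquad\|g_\theta-g_{\theta'}\|_{\mathbb L^1(B_1)}\ge c_1\sqrt N\qquad(\theta\ne\theta'\in\mathcal T).$$

Take $T^2=\varepsilon m_n$, with $\varepsilon$ so small that $T^{C_2T^2}\le n^{1/4}$. With $\bar\sigma=\sum_l|\sigma_l|$ and $0<t\le1$, define
$$\Pi_0=\frac12\delta_0+\frac{\bar\sigma}{2\|\bar\sigma\|},\qquad\Pi_\theta=\Pi_0+\frac t{\sqrt n}\,\sigma_\theta\qquad(\theta\in\mathcal T).$$
We have $|\sigma_\theta|\le2\sqrt N\,\bar\sigma$ and $\|\bar\sigma\|\le2Nn^{1/4}$. So $\Pi_\theta\in\mathcal P(\Theta)$ for large $n$.

The densities $f_\theta=\phi\star\Pi_\theta$ are $c_1t\sqrt{N/n}$-separated in $\mathbb L^1(B_1)$. As $f_0\ge\phi/2$, (13) gives
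$$n\,\mathrm{KL}(f_\theta,f_0)\le n\int\frac{(f_\theta-f_0)^2}{f_0}\le2t^2\|g_\theta\|_*^2\le Ct^2N .$$
For a small fixed $t$, this is at most $\frac1{16}\log|\mathcal T|$. Fano's lemma (see Tsybakov 2009, Chap. 2) bounds the minimax squared $\mathbb L^1(B_1)$-risk from below by $cN/n$. We conclude with $\|\cdot\|_{\mathbb L^1(B_1)}\le C\|\cdot\|_p$. $\square$

We now check the assumptions of Lemma 2 when $\beta\ge1$. A real translation of $\Theta$ changes $\Delta$ by a bounded amount, so we may assume $0\in\Theta\subset B_R$ with $R\ge1$.

*The points.* Fix $r$ as in Proposition 2. Take a maximal $(2r+1)$-separated set $\{\xi_l\}$ in $\Omega_r\cap\{\log T\le|\xi|\le T\}$. Its cardinality satisfies
$$N\ge c\big(v(r,T)-C(\log T)^d\big)\ge cT^\beta(\log T)^j .$$
Choose $\zeta_l\in Y$ with $|\zeta_l-i\xi_l|\le r$. These points have the required properties for large $T$.

*The measures.* We claim that there is $C_0\ge1$ such that, for every polynomial $P$,
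$$|P(\zeta)|\le\big(C_0(1+|\zeta|)\big)^{\deg P}\max_\Theta|P|\qquad(\zeta\in Y).\tag{14}$$
We use a theorem of Sadullaev (1983). It states that, if $E$ is a compact non-pluripolar subset of an irreducible algebraic variety $Z$, then $(|P|/\max_E|P|)^{1/\deg P}$ is locally bounded on $Z$, uniformly in $P$.

Let $Z$ be an irreducible component of $Y$, of dimension $k$. The set $E=\Theta\cap Z$ is Zariski dense in $Z$, so its dimension as a semi-algebraic set is $k$. If $k=0$, then $Z=E$ and there is nothing to prove. Otherwise $E$ contains a real-analytic $k$-dimensional manifold in the regular part of $Z$. This manifold lies in $\mathbb R^d$, so it is totally real of maximal dimension, hence not pluripolar. Thus the theorem applies.

To pass from local to global, take by Noether normalization a linear map $\mathrm{pr}:\mathbb C^d\to\mathbb C^k$ with $|\zeta|\le C(1+|\mathrm{pr}\,\zeta|)$ on $Z$. The function
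$$y\mapsto\frac1{\deg P}\max\{\log|P(\zeta)|:\zeta\in Z,\ \mathrm{pr}\,\zeta=y\}$$
is plurisubharmonic on $\mathbb C^k$ and at most $\log_+|y|+O(1)$. It is therefore bounded by $\log_+|y|$ plus its maximum on the unit ball. This proves (14).

By (14) and the Hahn–Banach theorem, for each integer $D$ there is a complex measure $\lambda_l$ on $\Theta$ such that $\|\lambda_l\|\le(3C_0T)^D$ and $\int P\,d\lambda_l=P(\zeta_l)$ whenever $\deg P\le D$. The Hermite expansions of $\phi\star\lambda_l$ and $\phi(\cdot-\zeta_l)$ then agree up to degree $D$. With $D=\lceil18eC_0^2R^2T^2\rceil$,
$$\|\phi\star\lambda_l-\phi(\cdot-\zeta_l)\|_*^2\le\sum_{s>D}\frac{(|\zeta_l|^s+\|\lambda_l\|R^s)^2}{s!}\le4\sum_{s>D}\frac{(3C_0RT)^{2s}}{s!}\le4\cdot2^{-D}.$$
So (12) holds, and Lemma 2 gives $\mathcal R_{n,p}(\Theta)\gtrsim m_n^{\beta/2}(\log m_n)^j/n$. $\square$

### 5.5 Proof of Theorem 3

Theorem 2 and Proposition 2 give the equivalence of statements 1 and 2, as well as the last assertion. Statement 3 implies statement 1 for $p=2$, hence statement 2.

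Assume statement 2. The function $t\mapsto\min_{|\xi|=t}\Delta(\xi)$ is semi-algebraic and tends to infinity, so it eventually exceeds $t^\epsilon$ for some $\epsilon\in(0,1)$. With $\Theta\subset B_R$, it follows that
$$\omega(z)+|a|\ge\max\{|a|,\Delta(\xi)-R\}\ge c|z|^\epsilon-C .$$
It is enough to treat $s\ge1$. Since $\int|z|^2|Gh_\alpha|^2dz=2(|\alpha|+d)$, Jensen's inequality and the orthogonality of the $Gh_\alpha$ give
$$\|g\|^2_{s,\mathrm{sobherm}}\le\int(1+|z|^2)^s|Gg|^2dz\le C_s\int e^{2\omega+2|a|}|Gg|^2dz .$$
For $g=\hat f_n-f$, Proposition 1 with $\eta=0$ bounds the right side by $C\|g\|_w^2$. Its expectation is $O(1/n)$ by Theorem 1. $\square$

### 5.6 Proof of Proposition 3

A set $\Theta$ is hypoelliptic if and only if $\tau$ stays bounded whenever $a+i\tau\in Y$ and $a$ stays bounded.

Suppose $\Theta\subset\{P=0\}$, where the leading homogeneous part of $P$ has no real zero other than $0$. For bounded $a$ and large $\tau$, we have $|P(a+i\tau)|\ge c|\tau|^{\deg P}$, so $\Theta$ is hypoelliptic. This covers ellipsoids, and also the torus, whose equation has leading part $|\mu|^4$. For a sphere with center $\mu_0\in B_R$, the real part of the equation gives $|\tau|\le|a-\mu_0|$ on $Y$. Hence $|\xi|\le2\Delta(\xi)+R$, as stated in Sect. 2.2.

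For even $s$ and bounded $a_1$, we have $|\operatorname{Re}(a_1+i\tau_1)^s|\sim|\tau_1|^s$, so the curve $\mu_2=\mu_1^s$ is hypoelliptic. For odd $s$, and for the hyperbola, $Y$ contains the unbounded families of purely imaginary points $(iy,(iy)^s)$ and $(iy,-i/y)$ respectively. Proposition 2 then gives $(\beta,j)=(1,0)$.

If $Y$ is a finite union of complexified real affine spaces of dimension $k$, then $v(r,T)\asymp T^k$ for large $r$. This gives the last two lines of the table. Moreover, $Y(\Theta\times\Theta')=Y(\Theta)\times Y(\Theta')$, so the exponents add under products. This gives the cylinder.

Now let $P=(\zeta_1^2+\zeta_2^2)^{2s}-1-\zeta_3^{4t}$. It is irreducible, by Eisenstein's criterion in $\zeta_3$ at the prime $\zeta_1^2+\zeta_2^2-1$. Hence $Y=\{P=0\}$. As $P(i\xi)=P(\xi)$, the set $\Omega_1$ contains the unit neighborhood of the whole real surface, and $v(1,T)\gtrsim T^{1+t/s}$.

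Conversely, $|\zeta_1^2+\zeta_2^2|^{1/2}=|1+\zeta_3^{4t}|^{1/(4s)}$ on $Y$. For $\xi\in\Omega_r$, this implies
$$(\xi_1^2+\xi_2^2)^{1/2}=|\xi_3|^{t/s}+O_r(1).$$
Thus $v(r,T)=O_r(T^{1+t/s})$.

Products of points, segments and one such surface realize $0$, $d$ and every rational number in $[1,d-1]$. Values in $(0,1)$ are excluded by Proposition 2. If $\beta>d-1$, then $\dim\Theta=d$, so $Y=\mathbb C^d$ and $\beta=d$. $\square$

### 5.7 Proof of Proposition 4

(i). Some coordinate projection of $\Theta$ on $\mathbb R^k$ contains a cube. Lift to $\Theta$ a regular grid of $(D+1)^k$ points of this cube. Let $\Pi_0$ be uniform on the lifted points and let $f_0=\phi\star\Pi_0$. The real measures of total mass zero on these points form a space $\mathcal E$ of dimension $N=(D+1)^k-1$.

The Lagrange polynomials of the grid have degree at most $kD$ and coefficients bounded by $D^{CD}$. We integrate them against $e^{-|\mu|^2/4}d\nu$ and use (6). As $f_0\le1$, this gives
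$$\|\nu\|\le D^{CD}\|\phi\star\nu\|\le D^{CD}\,\|(\phi\star\nu)/\sqrt{f_0}\|\qquad(\nu\in\mathcal E).$$
Take $D=\lfloor\varepsilon m_n\rfloor$ with $\varepsilon$ small, and $0<t\le1$. For large $n$, every $\nu$ in the Euclidean ball $\|(\phi\star\nu)/\sqrt{f_0}\|\le t\sqrt{N/n}$ satisfies $|\nu|\le\Pi_0/2$. The densities $f_0+\phi\star\nu$ then belong to $\mathcal F(\Theta)$ and lie between $f_0/2$ and $3f_0/2$. So $H$ is equivalent to the Euclidean distance on this ball, and the Kullback–Leibler divergence from $f_0$ is at most $t^2N/n$. The ball contains $2^N$ points separated by half its radius. Fano's lemma with $t$ small gives the result.

(ii). The upper bound is Theorem 2 for a ball containing $\Theta$.

*The curve.* For $k\ge1$, cut $I_k=[2^{-k},2^{1-k}]$ into intervals of length $2^{-8dk}$, and let $b_k=2^{-8d(\ell+1)k}$. On each small interval, place a rescaled copy of a fixed smooth bump of height $1$, multiplied by $b_ky$. Here $y$ runs cyclically through the grid of mesh $2^{-7k}$ of $[-1,1]^{d-1}$. Give the map the value $0$ at $0$. Its derivatives of order at most $\ell$ are $O(2^{-8dk})$ on $I_k$, so it is $C^\ell$. Let $\Theta$ be its graph.

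Put $Q_k=I_k\times[-b_k,b_k]^{d-1}$. Once $Q_k$ is rescaled to $[-1,1]^d$, the set $\Theta\cap Q_k$ is $C2^{-7k}$-dense in it. By Markov's inequality for polynomials, for large $k$,
$$\max_{Q_k}|P|\le2\max_\Theta|P|\qquad\text{if }\deg P\le2^{3k}.\tag{15}$$

*The measures.* We apply Lemma 2 to the $N\asymp T^d$ points $\zeta=i\tau$ with $\tau\in\mathbb Z^d$ and $\log T\le|\tau|\le T$. Let $2^{k-1}<T\le2^k$.

In each coordinate, interpolate the one-dimensional map $y\mapsto\phi(\cdot-y)$ at $D+1$ equispaced points of the corresponding side of $Q_k$, and evaluate the interpolant at the corresponding coordinate of $\zeta$. We have $\|\phi(\cdot-y)\|_*=e^{|y|^2/2}$. By the Hermite–Genocchi formula and Cauchy's estimate with radius $6T$, the error in $\|\cdot\|_*$ is at most $3^{-D}e^{25T^2}$.

Take $D=\lceil CT^2\rceil$ with $C=C(d)$ large. The tensor product of the interpolation weights is a measure $\lambda'$ on $Q_k$ of total mass $1$, with
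$$\|\phi\star\lambda'-\phi(\cdot-\zeta)\|_*\le e^{-T^2}.$$
All sides of $Q_k$ exceed $T^{-C}$, so $\|\lambda'\|\le T^{CT^2}$.

By (15) and the Hahn–Banach theorem, some measure $\lambda$ on $\Theta$ with $\|\lambda\|\le2\|\lambda'\|$ has the same moments as $\lambda'$ up to degree $T^3$. Then
$$\|\phi\star(\lambda-\lambda')\|_*^2\le9\|\lambda'\|^2\sum_{s>T^3}\frac{d^s}{s!}\le e^{-T^2}$$
for large $T$. Thus (12) holds, and Lemma 2 gives $\mathcal R_{n,p}(\Theta)\gtrsim m_n^{d/2}/n$. $\square$

## References

Belomestny, D., Comte, F., Genon-Catalot, V. (2019). Sobolev-Hermite versus Sobolev nonparametric density estimation on $\mathbb R$. *Annals of the Institute of Statistical Mathematics*, *71*, 29–62.

Bochnak, J., Coste, M., Roy, M.-F. (1998). *Real algebraic geometry*. Berlin: Springer.

Chen, J., Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

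Chirka, E. M. (1989). *Complex analytic sets*. Dordrecht: Kluwer.

Cluckers, R., Miller, D. J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Mathematical Journal*, *156*, 311–348.

Comte, G., Lion, J.-M., Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois Journal of Mathematics*, *44*, 884–888.

Doss, N., Wu, Y., Yang, P., Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *The Annals of Statistics*, *51*, 62–95.

Folland, G. B. (1989). *Harmonic analysis in phase space*. Princeton: Princeton University Press.

Han, Y., Shen, Y., Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

Heintz, J. (1983). Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, *24*, 239–277.

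Hörmander, L. (1955). On the theory of general partial differential operators. *Acta Mathematica*, *94*, 161–248.

Ji, S., Kollár, J., Shiffman, B. (1992). A global Łojasiewicz inequality for algebraic varieties. *Transactions of the American Mathematical Society*, *329*, 813–818.

Jia, Z., Polyanskiy, Y., Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. arXiv:2306.12308.

Jung, J., Gao, C. (2026). Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202.

Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli*, *20*, 1802–1818.

Kim, A. K. H., Guntuboyina, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electronic Journal of Statistics*, *16*, 1461–1484.

Lion, J.-M., Rolin, J.-P. (1997). Théorème de préparation pour les fonctions logarithmico-exponentielles. *Annales de l'Institut Fourier*, *47*, 859–884.

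Sadullaev, A. (1983). An estimate for polynomials on analytic sets. *Mathematics of the USSR-Izvestiya*, *20*, 493–502.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

Wager, S. (2014). A geometric approach to density estimation with additive noise. *Statistica Sinica*, *24*, 533–554.

Watson, G. S., Leadbetter, M. R. (1963). On the estimation of the probability density, I. *The Annals of Mathematical Statistics*, *34*, 480–491.

Wu, Y., Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, *48*, 1981–2007.
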